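# Nucleation under optimal control of Allen-Cahn variational inequalities: a law of the iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how a locally optimal control of the scalar Allen-Cahn MPEC, with a bounded tracking target and no control constraints, creates an interface inside a pure phase. A time-reversed adjoint equation shows that optimal states are locally Lipschitz continuous. At every interior nucleation point at a positive time, the control jumps from zero to twice the threshold value. At age $t$, either the nucleus rescaled by $2\sqrt{t\log\log(1/t)}$ converges to a unique unit ball or cylinder, or it contains a ball of radius $ct^{1/3}$. For a pure initial phase, round nuclei occur for a nonempty open set of targets. In dimensions one and two, nucleation rules out the $H^1$ time regularity of controls assumed in earlier work.

**Key words.** Allen-Cahn variational inequality, MPECs, nucleation, time reversal, free boundaries, regularity of optimal controls.

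**AMS subject classification.** 35K86, 35R35, 49J20, 49K20, 49N60

## 1 Introduction

A forcing term $u$ in the interface law $V=-H+u$ can only move interfaces that already exist. In a phase field model it can also create them. With the obstacle potential $\psi_0+I_{[-1,1]}$, where $\psi_0(y)=\frac12(1-y^2)$, the model reads

$$
\begin{aligned}
&\varepsilon\partial_ty-\varepsilon\Delta y-\tfrac1\varepsilon y+\tfrac1\varepsilon\mu=u,\qquad \mu\in\partial I_{[-1,1]}(y)\quad\text{in }\Omega_T,\\
&y(0)=y_0,\qquad n\cdot\nabla y=0\quad\text{on }(0,T)\times\partial\Omega .
\end{aligned}\tag{1.1}
$$

The underlying energy is $E(y)=\int_\Omega\big(\frac\varepsilon2|\nabla y|^2+\frac1\varepsilon\psi_0(y)\big)dx$. The pure phases are attained exactly, and $y\equiv1$ stays at rest as long as $\varepsilon u\ge-1$. So, in contrast to the case of a smooth potential, the birth of an interface has a definite time and place. We ask what an optimal control does there.

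**Notation and standing assumptions.** We set $\Omega_T=(0,T)\times\Omega$ and
$$\mathcal V=L^2(0,T;H^2(\Omega))\cap L^\infty(0,T;H^1(\Omega))\cap H^1(\Omega_T).$$
Characteristic functions are denoted by $\chi$. Outside Section 4, $\|\cdot\|$ is the $L^2$ norm on $\Omega$ or $\Omega_T$. We assume:

**(H)** $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain, convex or of class $C^{1,1}$. The numbers $T,\varepsilon,\nu_T,\nu_d,\nu_u$ are positive, $y_0\in H^1(\Omega)$ with $|y_0|\le1$, $y_d\in L^\infty(\Omega_T)$ and $y_T\in L^2(\Omega)$.

### 1.1 Allen-Cahn MPEC and nucleation

We study the problem of Farshbaf-Shaker [6]:

$$
(\mathcal P)\qquad \min\ J(y,u)=\frac{\nu_T}2\|y(T)-y_T\|^2+\frac{\nu_d}2\|y-y_d\|^2+\frac{\nu_u}{2\varepsilon}\|u\|^2\quad\text{subject to (1.1)}.
$$

Local minimizers are understood with respect to the $L^2(\Omega_T)$ distance of the controls. Their states turn out to be continuous in $\Omega_T$.

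**Definition 1.** A point $(t_0,x_0)\in\Omega_T$ is a *nucleation point* if $y\equiv1$ on $(t_0-r^2,t_0]\times B_r(x_0)$ for some $r>0$, but $y\not\equiv1$ in every neighbourhood of $(t_0,x_0)$.

The phase $-1$ is covered by a change of sign. Put
$$\rho(t)=2\sqrt{t\log\log(1/t)}.$$
Our main result, Theorem 3, assigns to each nucleation point of a local minimizer an orthogonal projection $\Pi$ such that, as $t\searrow0$,

$$
\frac{\varepsilon^2}{t}(1-y)(t_0+t,x_0+\rho(t)x)\to(1-|\Pi x|^2)^+,\qquad
\varepsilon u(t_0+t,x_0+\rho(t)x)\to-2\chi_{\{|\Pi x|<1\}}.\tag{1.2}
$$

The second limit holds for $|\Pi x|\ne1$. Neither the radius $\rho$ nor the factor $2$ depends on the data. For $y_0\equiv1$, the round case $\Pi=I$ occurs for a nonempty open set of targets (Theorem 4).

Work on the control of parabolic obstacle problems has concentrated on optimality conditions. See Barbu [1], Ito-Kunisch [12], Christof [3] and, for Allen-Cahn inequalities, [6, 4]. The adjoint states obtained in this theory have little regularity in time. The stronger optimality system in [6, Section 4.1] therefore rests on the hypothesis

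**(A2)** the controls of the penalized problems are bounded in $H^1(0,T;L^2(\Omega))$.

We show that for $d\le2$ this hypothesis fails whenever the limit is a local minimizer with a nucleation point. For $d\le 2$ it also fails for nonzero optimal controls in the basic switching problem $y_0\equiv y_d\equiv1$ on long horizons (Theorem 5).

Two earlier lines of work enter the proof. First, the action of a gradient flow changes only by boundary terms under time reversal. This is classical in large deviation theory [8] and is used for smooth Allen-Cahn potentials in [13, 15]. We derive from it a second adjoint inequality, which runs forward in time and holds across the free boundary. It shows that an optimal nucleus is a perturbed extinction process played backwards.

Second, extinction in the parabolic obstacle problem is tied to the supercooled Stefan problem. In one dimension, Herrero and Velázquez [11] found the iterated logarithm there, together with flatter regimes. In higher dimensions, Engelstein, Kim and Munoz [5] study time-monotone solutions with constant source. They point out that even uniqueness of a quadratic second blow-up is difficult to prove. Our solutions need not be monotone and their source is not constant, so we give a self-contained analysis, including uniqueness of the limit cylinder. It uses the energy method of Giga-Kohn [10] and Weiss [17], and the Hermite expansions of Filippas-Kohn [7] and Velázquez [16].

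Section 2 collects facts on (1.1). Section 3 derives the two adjoint inequalities by penalization. Section 4 analyses the resulting backward obstacle problem, and Section 5 returns to $(\mathcal P)$.

## 2 Allen-Cahn variational inequality

Let $\psi_\sigma=\psi_0+\phi_\sigma$ be the penalized potential of [6]. Here $\phi_\sigma\in C^2(\mathbb R)$ vanishes on $[-1,1]$ and $\phi_\sigma''(r)=\sigma^{-1}\min\{1,(|r|-1)^+/\sigma\}$. In particular $\psi_\sigma''\ge-1$. The penalized equation is

$$\varepsilon\partial_ty-\varepsilon\Delta y+\tfrac1\varepsilon\psi_\sigma'(y)=u,\tag{2.1}$$

with the initial and boundary conditions of (1.1).

We use the following facts from [6, Theorem 1, Lemmas 2 and 3]. For $u\in L^2(\Omega_T)$, (1.1) and (2.1) have unique solutions $S(u),S_\sigma(u)\in\mathcal V$. If $u_\sigma\rightharpoonup u$ in $L^2(\Omega_T)$ as $\sigma\searrow0$, then $S_\sigma(u_\sigma)$ is bounded in $\mathcal V$ and converges to $S(u)$ weakly in $H^1(\Omega_T)$. By compactness it also converges in $C([0,T];L^2(\Omega))$. A diagonal argument gives the same conclusions for $S(u_n)$ when $u_n\rightharpoonup u$.

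Let $y=S(u)$ and $D(y):=-\varepsilon\Delta y-\frac1\varepsilon y\chi_{\{|y|<1\}}$. Since $\partial_ty=\Delta y=0$ a.e. on $\{|y|=1\}$, we have

$$\varepsilon\partial_ty+D(y)=u\chi_{\{|y|<1\}},\qquad \mu=(y+\varepsilon u)\chi_{\{|y|=1\}},\tag{2.2}$$

$$E(y(T))-E(y_0)=(D(y),\partial_ty)_{L^2(\Omega_T)}.\tag{2.3}$$

**Lemma 1.** *Assume (H). A local minimizer $(y,u)$ satisfies $u=0$ a.e. on $\{|y|=1\}$.*

**Proof.** Multiply $u$ by $1-\delta$ on this set, with $0<\delta<1$. The multiplier in (2.2) becomes $(1-\delta)\mu+\delta y$ there and keeps the correct sign. So the state is unchanged, while the cost decreases unless $u=0$ on the set. □

For a local minimizer we define the *reversed control*

$$\tilde u:=u-2\varepsilon\partial_ty=-\varepsilon\partial_ty+D(y).\tag{2.4}$$

It is the control that would drive the same path backwards in time.

## 3 Penalized optimal control problem and time reversal

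Let $(y,u)$ be optimal among controls with $\|u'-u\|\le\delta$. Adapting a device of Barbu [1], we minimize
$$J(y',u')+\tfrac12\|y'-y\|^2\quad\text{subject to}\quad y'=S_\sigma(u'),\ \|u'-u\|\le\delta .$$
The added term involves only the state, which preserves the symmetry under time reversal. A minimizer $(y_\sigma,u_\sigma)$ exists by the direct method.

**Lemma 2.** *Assume (H). As $\sigma\searrow0$, $u_\sigma\to u$ and $\partial_ty_\sigma\to\partial_ty$ strongly in $L^2(\Omega_T)$.*

**Proof.** Let $u^*$ be a weak limit point of $u_\sigma$, and $y^*=S(u^*)$. Using $u$ as a competitor gives
$$J(y^*,u^*)+\tfrac12\|y^*-y\|^2\le\limsup\big(J(y_\sigma,u_\sigma)+\tfrac12\|y_\sigma-y\|^2\big)\le J(y,u)\le J(y^*,u^*).$$
Thus $y^*=y$ and $\limsup\|u_\sigma\|\le\|u\|$. By (2.2), $u^*=u$ on $\{|y|<1\}$, and by Lemma 1, $u=0$ elsewhere. Hence $u^*=u$ and the convergence is strong.

Test (2.1) by $\partial_ty_\sigma$ and use $\phi_\sigma\ge0$ and weak lower semicontinuity. With (2.2) and (2.3) this gives
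$$\limsup\varepsilon\|\partial_ty_\sigma\|^2\le(u,\partial_ty)+E(y_0)-E(y(T))=\varepsilon\|\partial_ty\|^2 .$$
Together with weak convergence, this proves the second claim. □

**Theorem 1.** *Assume (H). Let $(y,u)$ be a local minimizer and $g=-\frac{\nu_d}{\nu_u}(y-y_d)$. Then, in the sense of distributions in $\Omega_T$,*

$$(-\partial_t-\Delta-\varepsilon^{-2})|u|\le|g|,\qquad(\partial_t-\Delta-\varepsilon^{-2})|\tilde u|\le|g|.\tag{3.1}$$

*Moreover:*

1. *$u,\partial_ty,\nabla y,\Delta y\in L^\infty_{loc}(\Omega_T)$, with bounds depending on $(y,u,y_d)$ only through bounds for $\|u\|$, $\|\partial_ty\|$ and $\|y_d\|_{L^\infty}$.*
2. *$(-\partial_t-\Delta-\varepsilon^{-2})u=g$ in the open set $\{|y|<1\}$.*
3. *For all $t<t'\le t+1$ outside a null subset of $(0,T)$,*
$$\|u(t)\|_{L^\infty(\Omega)}\le C_0\big((t'-t)^{-d/4}\|u(t')\|+t'-t\big),\tag{3.2}$$
*where $C_0$ depends only on $\Omega,\varepsilon,\nu_d/\nu_u$ and $\|y_d\|_{L^\infty}$.*

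**Proof.** **Step 1: Two adjoint equations.** For small $\sigma$ the constraint $\|u'-u\|\le\delta$ is inactive, by Lemma 2. The map $S_\sigma$ is Gâteaux differentiable in every dimension. Indeed, its difference quotients solve linear equations whose coefficients are bounded and converge in measure to $\psi_\sigma''(y_\sigma)$.

Put $L_\sigma=-\Delta+\varepsilon^{-2}\psi_\sigma''(y_\sigma)$. The optimal control is $-\varepsilon/\nu_u$ times the adjoint state, so it solves, with Neumann conditions,

$$(-\partial_t+L_\sigma)u_\sigma=g_\sigma:=-\nu_u^{-1}\big(\nu_d(y_\sigma-y_d)+y_\sigma-y\big).\tag{3.3}$$

Differentiating (2.1) in the sense of distributions gives $(\partial_t+L_\sigma)(\varepsilon\partial_ty_\sigma)=\partial_tu_\sigma$. Hence $\tilde u_\sigma:=u_\sigma-2\varepsilon\partial_ty_\sigma$ solves

$$(\partial_t+L_\sigma)\tilde u_\sigma=\partial_tu_\sigma+L_\sigma u_\sigma-2\partial_tu_\sigma=g_\sigma.\tag{3.4}$$

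**Step 2: The limit.** By interior regularity, $u_\sigma$ and $\tilde u_\sigma$ are strong solutions. Kato's inequality and $\psi_\sigma''\ge-1$ give (3.1) for $u_\sigma,\tilde u_\sigma,g_\sigma$. These three functions converge strongly in $L^2(\Omega_T)$ by Lemma 2, so (3.1) follows.

**Step 3: Consequences.** Apply the local maximum principle [14, Chapter VI] to mollifications of (3.1). On the inner half of a cylinder of small radius $r$ it gives

$$|u|\le C_r\|u\|_{L^2(\text{cylinder})}+Cr^2,\tag{3.5}$$

and likewise for $\tilde u$. Then (2.4) bounds $\partial_ty$ and $\Delta y$, and elliptic estimates bound $\nabla y$. This proves 1.

For $\varphi\in C_c^\infty(\{|y|<1\})$ and small $|\tau|$, the function $y+\tau\varphi$ is the state of the control $u+\tau\varepsilon(\partial_t-\Delta-\varepsilon^{-2})\varphi$. Differentiating $J$ at $\tau=0$ gives 2.

Finally, let $P_\tau$ be the Neumann heat semigroup. Comparison in (3.3) gives
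$$|u_\sigma(t)|\le e^{(t'-t)/\varepsilon^2}\Big(P_{t'-t}|u_\sigma(t')|+\int_t^{t'}P_{\tau-t}|g_\sigma(\tau)|\,d\tau\Big).$$
We pass to the limit and use $\|P_\tau\|_{L^2\to L^\infty}\le C\tau^{-d/4}$ for $\tau\le1$, which holds on bounded Lipschitz domains [9, Section 2.4]. This proves 3. □

From now on $u$ denotes the representative that is continuous in $\{|y|<1\}$ and zero elsewhere.

## 4 A backward obstacle problem

Let $\mathcal C_M$ be the set of Lipschitz functions $w:[0,1]\times\mathbb R^d\to[0,\infty)$ such that $(0,0)\in\overline{\{w>0\}}$ and

$$w(0,\cdot)=0,\qquad|\partial_tw|+|\Delta w|\le M,\qquad|\nabla w|\le M\sqrt t,\tag{4.1}$$

$$\partial_tw+\Delta w=\chi_{\{w>0\}}+f,\qquad|f|\le t/2\ \text{ for }|x|<1.\tag{4.2}$$

Note that $w\le Mt$ and $|f|\le M+1$. We give $\mathcal C_M$ the topology of locally uniform convergence. Comparison principles for $\partial_t+\Delta$ run from larger to smaller times.

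We use the variables $s=\log(1/t)$ and $\xi=x/\sqrt t$, and the Gaussian measure $d\gamma=(4\pi)^{-d/2}e^{-|\xi|^2/4}d\xi$. In this section $\|\cdot\|$ is the norm of $L^2(\gamma)$, $|A|$ is the operator norm of a matrix, and a prime denotes $d/ds$. Set
$$W=w/t,\qquad Z=1-W,\qquad K(s)=\{\xi:W(s,\xi)=0\},\qquad\mathcal L=\Delta-\tfrac12\xi\cdot\nabla .$$
Then $W$ is bounded and $M$-Lipschitz in $\xi$, we have $\|f(s)\|\le Ce^{-s}$, and

$$\partial_sZ=(\mathcal L+1)Z+F,\qquad F=f-\chi_K.\tag{4.3}$$

Until further notice, constants depend only on $d$ and $M$.

### 4.1 The first blow-up

We recall the usual nondegeneracy argument, cf. [2]. Suppose that $w(t_1,x_1)>0$, and that $\partial_tw+\Delta w\ge\frac12$ wherever $w>0$ in $Q=[t_1,t_1+\theta]\times\overline B_{\sqrt\theta}(x_1)$. The maximum principle for $w-(t-t_1+|x-x_1|^2)/(4d+4)$ gives

$$\sup_Qw\ge\theta/(4d+4).\tag{4.4}$$

For $w\in\mathcal C_M$ and $\theta<1$, this extends by continuity to $(t_1,x_1)=(0,0)$.

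It follows that $\mathcal C_M$ is compact. Indeed, (4.2) passes to the limit on the positivity set of a limit function and is trivial a.e. on its zero set, and (4.4) keeps the origin in the closure of the positivity set.

**Lemma 3.** *As $s\to\infty$, $W(s,\cdot)\to1$ locally uniformly, and uniformly with respect to $w\in\mathcal C_M$.*

**Proof.** Let $\mathcal E(s)=\int(\frac12|\nabla W|^2-\frac12W^2+W)\,d\gamma$. Since $\partial_sW=0$ a.e. on $\{W=0\}$,

$$\mathcal E'=-\int(\partial_sW+f)\,\partial_sW\,d\gamma\le-\tfrac12\|\partial_sW\|^2+Ce^{-2s}.\tag{4.5}$$

As $\mathcal E$ is bounded, $\int_s^\infty\|\partial_sW\|^2\to0$. Hence every limit of $w(\theta t,\sqrt\theta x)/\theta$ as $\theta\to0$ has the form $w_*=tW_*(x/\sqrt t)$ and solves $\partial_tw_*+\Delta w_*=\chi_{\{w_*>0\}}$.

The function $q=\partial_tw_*(1,\cdot)=W_*-\frac12\xi\cdot\nabla W_*$ is bounded and continuous. It vanishes on $\{W_*=0\}$ and solves $\mathcal Lq=0$ on $\{W_*>0\}$. Test this equation by $\zeta^2(\pm q-\delta)^+$ in $L^2(\gamma)$, with $\delta>0$ and cutoffs $\zeta\nearrow1$. It follows that $q$ is constant.

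Then $W_*-q$ is bounded and homogeneous of degree two, so $W_*=q$. The equation gives $q\in\{0,1\}$, and (4.4) excludes $0$.

Thus $W\to1$, and $\nabla W\to0$ because $\Delta W$ is bounded. So $\mathcal E(s)+Ce^{-2s}$ decreases to $\frac12$. This quantity is continuous on the compact set $\mathcal C_M$, so the convergence is uniform by Dini's theorem. By (4.5), $\int_s^\infty\|\partial_sW\|^2\to0$ uniformly as well. The blow-up argument therefore also applies to varying $w_n\in\mathcal C_M$. □

### 4.2 The quadratic mode

The eigenfunctions of $\mathcal L+1$ are the Hermite polynomials, with eigenvalue $1-j/2$ in degree $j$. We split off the kernel:
$$Z=\xi\cdot A(s)\xi-2\operatorname{tr}A(s)+Z^\perp,\qquad A(s)=\frac18\int Z\,(\xi\otimes\xi-2I)\,d\gamma .$$
We integrate the stable modes forward from $s=0$. Since $Z$ is bounded, we may integrate the unstable modes backward from $s=\infty$. This gives

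$$|A'|\le C\|F\|,\qquad\|Z^\perp(s)\|\le Ce^{-s/2}+C\int_0^\infty e^{-|s-\tau|/2}\|F(\tau)\|\,d\tau.\tag{4.6}$$

We also need Duhamel's formula for $z=t-w$. For $0<t<\theta\le1$ and $|x|\le\frac12$,

$$z(t,x)=\big(e^{(\theta-t)\Delta}z(\theta)\big)(x)-U(t,x)+O(\theta^2),\qquad U(t,\cdot)=\int_t^\theta e^{(\tau-t)\Delta}\chi_{\{w(\tau)=0\}}\,d\tau\ge0 .\tag{4.7}$$

By the Cauchy-Schwarz inequality,

$$\big|\big(e^{(\theta-t)\Delta}\varphi(\cdot/\sqrt\theta)\big)(x)\big|\le C_\Lambda\|\varphi\|\qquad\text{for }t\le\theta/2,\ |x|\le\Lambda\sqrt\theta.\tag{4.8}$$

Define
$$h(s)=\|Z(s)\|+e^{-s},\qquad\bar h(s)=\sup_{\tau\ge0}e^{-|s-\tau|/10}h(\tau).$$
Then $\bar h(s)\ge e^{-s/10}$ and $\bar h(\tau)\le e^{|s-\tau|/10}\bar h(s)$. By Lemma 3, $\bar h\to0$ uniformly on $\mathcal C_M$.

**Lemma 4.** *For large $s$,*

$$K(s)\subset\{|\xi|\ge c\,\bar h(s)^{-1/3}\},\qquad\|Z^\perp\|+|A'|\le C\bar h^4.\tag{4.9}$$

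*Moreover, there is a constant $C_*$ with the following properties.*

- **Fast case.** *If $\bar h(s)\le C_*e^{-s/10}$ for all $s$, then $h(s)\le Ce^{-s/2}$, and $w(t,x)>0$ for $|x|<ct^{1/3}$ and small $t$.*
- **Slow case.** *If $\bar h(s_1)>C_*e^{-s_1/10}$ for some $s_1$, then $c\bar h\le|A|\le C\bar h$ on $[s_1,\infty)$.*

**Proof.** **Step 1: The contact set.** Let $w(t,x)=0$ with $t$ small. By Lemma 3, $|x|^2\ge2t$. If $|x|\le\frac12$, we use (4.7) and (4.8) with $\theta=|x|^2$ and obtain

$$t=z(t,x)\le C|x|^2\,h\big(\log|x|^{-2}\big).\tag{4.10}$$

Since $\log|x|^{-2}=s-2\log|\xi|$, this gives $|\xi|^{-2}\le C|\xi|^{1/5}\bar h(s)$. If $|x|>\frac12$, then $|\xi|>\frac12e^{s/2}\ge\frac12\bar h^{-5}$. In both cases the inclusion in (4.9) follows.

Consequently, for all $s\ge0$,
$$\|F\|\le Ce^{-s}+C\exp(-c\bar h^{-2/3})\le C\bar h^4 .$$
Now (4.6) gives the estimate in (4.9), because $\frac4{10}<\frac12$.

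**Step 2: Slow case.** The function $e^{s/10}\bar h(s)$ is nondecreasing, so $\bar h(s)>C_*e^{-s/10}$ for all $s\ge s_1$. Fix such an $s$, and let the supremum defining $\bar h(s)$ be attained at $\tau$. Then $\bar h(\tau)=h(\tau)$. Since $h$ is bounded, both $s$ and $\tau$ are as large as we wish once $C_*$ is large.

By (4.9), $h$ varies by at most $Ch(\tau)^4$ on $[\tau-1,\tau+1]$. If $|s-\tau|\ge1$, moving $\tau$ one unit towards $s$ would therefore increase $e^{-|s-\tau|/10}h(\tau)$. Hence $|s-\tau|<1$, and
$$\bar h(s)\le h(\tau)\le C|A(s)|+C\bar h(s)^4 .$$
The last term can be absorbed. The bound $|A|\le C\bar h$ is clear.

**Step 3: Fast case.** Here Step 1 gives $\|F\|\le Ce^{-s}$. Since $A(s)\to0$, (4.6) yields $h\le Ce^{-s/2}$. Then (4.10) reads $t\le C|x|^3$. □

### 4.3 Location of the free boundary

Suppose now that we are in the slow case. Constants, thresholds and $o(1)$ terms may depend on $d,M,s_1$ and on the auxiliary parameters $\Lambda,\delta$ below, but not otherwise on $w$.

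By Lemma 4, $|A'|\le C|A|^4$. So $|A|^{-3}$ is Lipschitz, and $|A|\ge cs^{-1/3}$. Define
$$m=\gamma(K),\qquad\Sigma=\frac18\int_K\xi\otimes\xi\,d\gamma,\qquad\ell=\operatorname{tr}\Sigma,\qquad b(s)=\int_s^\infty\ell .$$
From (4.3),

$$A'=-\Sigma+\tfrac m4I+O(e^{-s}).\tag{4.11}$$

By (4.9), $m\le o(1)\ell$. Taking traces in (4.11) shows that $b<\infty$. Integrating, and using $|A|\ge cs^{-1/3}$, we get $A=\int_s^\infty\Sigma+o(b)$.

Let $a=a_1\ge\dots\ge a_d$ be the eigenvalues of $A$. Since $\Sigma\ge0$, we conclude that for large $s$

$$a=|A|\ge cs^{-1/3},\qquad cb\le a\le Cb,\qquad a_d\ge-o(a),\qquad\operatorname{tr}A\ge a/2.\tag{4.12}$$

**Lemma 5.** *Let $\Lambda\ge2$. There is $C_1$ such that, for large $s$, $t=e^{-s}$, $A=A(s)$ and $|\xi|\le\Lambda a^{-1/2}$,*

$$W(s,\xi)\ge1+\tfrac a2-\xi\cdot A\xi,\qquad\sup_{\tau\le t}w(\tau,\sqrt t\,\xi)\le t\,(1+C_1a-\xi\cdot A\xi)^+.\tag{4.13}$$

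**Proof.** **Step 1: Lower bound.** Put $\theta=t/a$ and $\bar s=\log(1/\theta)=s-\log(1/a)$. By (4.12), $\bar s\ge s/2$ and $\theta\le a^3$. On $[\bar s,s]$ the function $|A(\cdot)|^{-3}$ varies by $O(\log(1/a))$. So $\bar h$ is comparable to $a$ there, and $|A(\bar s)-A|\le Ca^3$. With (4.9) we get
$$\|Z(\bar s)-(\xi\cdot A\xi-2\operatorname{tr}A)\|\le Ca^3 .$$
For $\tau\le\theta/2$ and $|x|\le(\Lambda+2)\sqrt\theta$, (4.7) and (4.8) now give

$$w(\tau,x)=(1+2\operatorname{tr}A)\tau-x\cdot Ax+U(\tau,x)+O(a^2t).\tag{4.14}$$

Taking $\tau=t$ proves the lower bound.

**Step 2: An intermediate time.** Let $t_*=((\Lambda+2)^2+1)t$. Then $w>0$ on $[t_*,\theta]\times B_{(\Lambda+2)\sqrt\theta}$. This follows from (4.14) for $\tau\le\theta/2$, and from Lemma 3 for $\tau\ge\theta/2$.

Let $|x|\le(\Lambda+1)\sqrt\theta$, and let $w(\tau,x')=0$ with $\tau\in[t_*,\theta]$. By the positivity just shown and by (4.9),
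$$|x'-x|\ge|x'|/(\Lambda+2)\ge ca^{-1/3}\sqrt\tau .$$
Hence $U(t_*,x)\le C\theta\exp(-ca^{-2/3})\le a^2t$, and (4.14) gives

$$w(t_*,x)\le t_*-x\cdot Ax+Cat.\tag{4.15}$$

**Step 3: A barrier.** Put $x_1=\sqrt t\,\xi$. On $Q=(0,t_*)\times B_{\sqrt\theta}(x_1)$ define
$$\Psi(\tau,x)=\big(1-(2dN+1)a\big)\tau-x\cdot Ax+Na|x-x_1|^2+N'at .$$
Choose $N$ such that $Nt-(\Lambda+1)^2t\ge Mt_*$. Then $\Psi\ge w$ on the lateral boundary of $Q$. By (4.15), we can next choose $N'$ such that $\Psi\ge w$ at $\tau=t_*$. In $Q$ we have
$$(\partial_\tau+\Delta)\Psi\le1-a,\qquad|\nabla\Psi|^2\le\kappa/2,\qquad\text{where }\kappa=Cat .$$

Let $\Phi(r)=r-\kappa+\kappa e^{-r/\kappa}$ for $r\ge0$, and $\Phi(r)=0$ for $r<0$. Then $\Phi$ is convex and of class $C^{1,1}$. It satisfies $(r-\kappa)^+\le\Phi(r)\le r^+$ and $\Phi_r+\kappa\Phi_{rr}\le1$. Thus $V=\Phi(\Psi+\kappa)$ satisfies $V\ge\Psi^+$ and $(\partial_\tau+\Delta)V\le1-a$.

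On $\{w>V\}$ we have $w>0$, so $(\partial_\tau+\Delta)w\ge1-t_*/2\ge1-a$ there. The maximum principle gives $w\le V\le(\Psi+\kappa)^+$ in $Q$. Evaluating at $(\tau,x_1)$ with $\tau\le t$ proves the upper bound. □

### 4.4 Rate and shape

**Theorem 2.** *For each $w\in\mathcal C_M$ there is a unique orthogonal projection $\Pi$ of $\mathbb R^d$ with the following properties.*

1. *$w(t,\rho(t)x)/t\to(1-|\Pi x|^2)^+$ locally uniformly as $t\searrow0$.*
2. *If $Y\subset\{|\Pi x|>1\}$ is compact and $t$ is small, then $w=0$ on $[0,t]\times\rho(t)Y$.*
3. *If $\Pi=0$, then $w(t,x)>0$ for $|x|<ct^{1/3}$ and small $t$.*

*The set of $w$ with $\Pi=I$ is open in $\mathcal C_M$.*

**Proof.** Uniqueness follows from 1. The point $\rho(t)x$ corresponds to $\xi=2\sqrt{\log s}\,x$.

In the fast case we take $\Pi=0$. If $|Z(s,\xi)|\ge\delta$ at a point with $|\xi|\le\Lambda\sqrt{\log s}$, the Lipschitz bound gives $\|Z(s)\|\ge cs^{-C}$. For large $s$ this contradicts Lemma 4. So 1 holds, 2 is void, and 3 is part of Lemma 4.

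In the slow case we show that $4\log s\cdot A(s)$ converges to a projection $\Pi\ne0$. Then 1 and 2 follow from Lemma 5.

**Step 1: The mass of the contact set.** Let $R=a^{-1/2}$ and apply Lemma 5 with $\Lambda=2$. It shows that $K\cap B_R=\emptyset$. We may assume $C_1\ge1$. If $e$ is a unit eigenvector for $a$, the lemma also shows that $K$ contains
$$\{\xi_1e+\xi':\ R+C_1/R\le\xi_1\le R+2C_1/R,\ \xi'\perp e,\ |\xi'|\le1\}.$$
Therefore

$$m\ge cR^{-1}e^{-R^2/4},\qquad R^2m/8\le\ell\le CR^de^{-R^2/4}.\tag{4.16}$$

Since $R^2\le Cs^{1/3}$, we have $e^{-s}\le m$ for large $s$. So (4.11) becomes

$$A'=-\Sigma+O(a\ell).\tag{4.17}$$

In particular $|a'|\le C\ell$ and $a'\le C_2a\ell$ a.e. Thus $\tilde a:=ae^{C_2b}$ is nonincreasing, and $\tilde a/a\to1$.

**Step 2: The rate.** By (4.16), the function $a^{d/2+2}e^{1/(4a)}$ has a bounded derivative with respect to $s$. It is therefore at most $Cs$, which gives $1/(4a)\le(1+o(1))\log s$.

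Conversely, since $b\to0$, there is $\tau\in[s/2,s]$ with $\ell(\tau)\le1/s$. By (4.16), $\ell\ge e^{-1/(4a)}$ for large arguments. Hence $4a(\tau)\log s\le1$. Moreover $a(s)\le\tilde a(\tau)=(1+o(1))a(\tau)$. Thus

$$4a(s)\log s\to1.\tag{4.18}$$

**Step 3: Concentration of the contact set.** Put $G=I-A/a$, so that $0\le G\le2I$, and put $L=4(d+1)\log R$. If $\xi\in K$ and $|\xi|^2\le R^2+L$, then $\xi\cdot A\xi\ge1$ by (4.13). Hence $\xi\cdot G\xi\le L$ for such $\xi$. Using (4.16),
$$\int_K\xi\cdot G\xi\,d\gamma\le Lm+CR^de^{-(R^2+L)/4}\le Cm\log R\le Ca^{2/3}\ell .$$
Since $|G\xi|^2\le2\,\xi\cdot G\xi$, the Cauchy-Schwarz inequality gives $|G\Sigma|\le Ca^{1/3}\ell$. By (4.17) and (4.12),

$$|GA'|\le Cb^{1/3}\ell .\tag{4.19}$$

**Step 4: The eigenvalues.** For a.e. $s$ we have $a_i'=e_i\cdot A'e_i$ for some unit eigenvector $e_i$ belonging to $a_i$. Thus (4.19) gives
$$(1-a_i/a)\,|a_i'|\le Cb^{1/3}\ell .$$
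Let $r_i=a_i/\tilde a$ and $\delta>0$. Wherever $\delta\le r_i\le1-\delta$ and $s$ is large, the monotonicity of $\tilde a$ gives

$$r_i'\ge-Cb^{-2/3}\ell,\qquad\text{and}\qquad\int_s^\infty b^{-2/3}\ell=3b(s)^{1/3}\to0.\tag{4.20}$$

So each compact subinterval of $(0,1)$ of positive length is eventually never crossed downwards by $r_i$. Since $-o(1)\le r_i\le1$, it follows that $r_i$ converges.

If the limit is less than $1$, then $|a_i'|\le Cb^{1/3}\ell$ for large $s$. Integrating gives $|a_i|\le Cb^{4/3}$, so the limit is $0$. Hence there is $k\ge1$ such that $a_i/a\to1$ for $i\le k$ and $a_i/a\to0$ for $i>k$.

**Step 5: The axis.** Let $\Pi(s)$ be the spectral projection for the $k$ largest eigenvalues. In an eigenbasis, the only nonzero entries of $\Pi'$ are $A'_{ij}/(a_i-a_j)$ with $i\le k<j$, and their transposes. By (4.19),
$$|\Pi'|\le C|GA'|/a\le Cb^{-2/3}\ell ,$$
which is integrable. So $\Pi(s)$ has a limit $\Pi$, and $A/a\to\Pi$. With (4.18), this proves 1 and 2.

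**Step 6: Openness.** Let $w$ have $\Pi=I$. The quantity $\bar h(s_1)$ is lower semicontinuous in $w$. Hence all nearby functions are in the slow case with the same $s_1$, and so with the same constants.

Choose $s_2$ so large that, for all these functions, $e^{-C_2b(s_2)}>\frac34$ and (4.20) prevents $r_d$ from descending from $\frac12$ to $\frac14$ after $s_2$. We also require $a_d(s_2)/a(s_2)>\frac34$ for $w$. The last inequality persists near $w$ and gives $r_d(s_2)>\frac12$. So $r_d\to1$ for all functions near $w$, which means $\Pi=I$. □

## 5 Nucleation for the limit problem

We can now answer the question of the introduction.

**Theorem 3.** *Assume (H). Let $(y,u)$ be a local minimizer of $(\mathcal P)$ and $(t_0,x_0)$ a nucleation point. There is a unique orthogonal projection $\Pi$ with the following properties.*

1. *The first limit in (1.2) holds locally uniformly in $\mathbb R^d$. The second holds locally uniformly in $\{|\Pi x|\neq1\}$.*
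2. *If $Y\subset\{|\Pi x|>1\}$ is compact and $t$ is small, then $y=1$ on $[t_0,t_0+t]\times(x_0+\rho(t)Y)$.*
3. *If $\Pi=I$, there is $r_0>0$ such that, for every $\delta\in(0,1)$ and all sufficiently small $t$,*
$$B_{(1-\delta)\rho(t)}(x_0)\subset\{x\in B_{r_0}(x_0):y(t_0+t,x)<1\}\subset B_{(1+\delta)\rho(t)}(x_0).$$
4. *If $\Pi=0$, then $y(t_0+t,\cdot)<1$ on $B_{ct^{1/3}}(x_0)$ for small $t$.*

*In every case $u$ is discontinuous at $(t_0,x_0)$. If $d\le2$, then $u\notin H^1(0,T;L^2(\Omega))$.*

**Proof.** We translate $(t_0,x_0)$ to the origin and put $\omega=\varepsilon^2(1-y)$.

**Step 1: Reduction to Section 4.** Shrink $r$ so that $Q=(-r^2,r^2)\times B_r$ lies compactly in the domain and $y>0$ on $Q$. By Lemma 1, $\tilde u=0$ in $Q$ for $t<0$. By Theorem 1, $|\tilde u|$ is bounded and $(\partial_t-\Delta)|\tilde u|\le C$ in $Q$.

Compare mollifications of $|\tilde u|$ with functions of the form $C'|x-x_1|^2+C''t$, where $|x_1|\le r/2$, and evaluate at $x=x_1$. This gives

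$$|\tilde u|\le Ct\qquad\text{a.e. in }(0,r^2)\times B_{r/2}.\tag{5.1}$$

By Theorem 1, $\partial_t\omega$ and $\Delta\omega$ are bounded in $Q$, so $\omega\le Ct$ for $t\ge0$. The elliptic gradient estimate on balls of radius $\sqrt t$ gives $|\nabla\omega|\le C\sqrt t$ near the origin. Equation (2.4) reads

$$\partial_t\omega+\Delta\omega=(1-\varepsilon^{-2}\omega+\varepsilon\tilde u)\chi_{\{\omega>0\}},\tag{5.2}$$

and the bracket equals $1+O(t)$.

Fix $\zeta\in C_c^\infty(B_2)$ with $\zeta\ge0$ and $\zeta=1$ on $B_1$. For small $\lambda$ and a suitable $M$, the function
$$w(t,x)=\zeta(x)\lambda^{-2}\omega(\lambda^2t,\lambda x)$$
belongs to $\mathcal C_M$. Both $\lambda$ and $M$ depend only on $r$, $\varepsilon$, $d$, $\|g\|_{L^\infty}$ and the local bounds of Theorem 1.

**Step 2: The state.** Since $\lambda\rho(t)/\rho(\lambda^2t)\to1$, Theorem 2 gives the first limit in (1.2), as well as 2 and 4.

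The first inclusion in 3 follows from (1.2). For the second, apply 2 to the sphere of radius $1+\delta$ at all times between $t$ and some small $t_\delta$. This gives $\omega(t,x)=0$ for
$$(1+\delta)\rho(t)\le|x|\le(1+\delta)\rho(t_\delta).$$
The case $\delta=1$ fixes $r_0$ and covers the remaining annulus for small $t$.

**Step 3: The control.** On $\{|\Pi x|>1\}$ the claim follows from 2 and Lemma 1. Now let $t_n\searrow0$ and $x_n\to x$ with $|\Pi x|<1$. Define
$$\omega_n(\tau,x')=t_n^{-1}\omega\big(t_n\tau,\rho(t_n)x_n+\sqrt{t_n}\,x'\big),$$
and let $u_n$ be $u$ evaluated at the same arguments. By Step 2, $\omega_n\to\tau-|\Pi x|^2>0$ uniformly near $(\tau,x')=(1,0)$.

By Theorem 1, the $u_n$ are bounded there and solve $(\partial_\tau+\Delta)u_n=O(t_n)$. So they are locally equicontinuous. By (2.4) and (5.1),
$$\varepsilon u_n=-2\partial_\tau\omega_n+O(t_n)\to-2$$
in the sense of distributions. Hence the convergence is locally uniform, and 1 is proved.

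**Step 4: Time regularity.** We have $u=0$ on $B_r$ for $-r^2<t\le0$, while 1 gives $\|u(t)\|^2_{L^2(B_r)}\ge c\rho(t)^d$ for small $t>0$. If $u$ belonged to $H^1(0,T;L^2(\Omega))$, this squared norm would be $o(t)$. For $d\le2$ that is impossible. □

**Remark 1.** (a) The roles of $u$ and $\tilde u$ in Step 1 can be exchanged. So the statements about the state also hold, with $t_0-t$ in place of $t_0+t$, where an interface disappears into a pure phase. There the control does not jump, since the analogue of (5.1) is $|u(t_0-t,x)|\le Ct$.

(b) The theorem does not cover nucleation on $\partial\Omega$ or at time $0$. When $\Pi=0$, it does not determine the shape of the nucleus.

### 5.1 Round nuclei occur and are stable

**Theorem 4.** *Assume (H) and $y_0\equiv1$. There is a nonempty open set of targets $(y_d,y_T)\in L^\infty(\Omega_T)\times L^2(\Omega)$ for which every global minimizer of $(\mathcal P)$ has a nucleation point with $\Pi=I$.*

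**Proof.** **Step 1: A vanishing droplet.** By the Sobolev and Hölder inequalities, we can choose a ball $B\Subset\Omega$ with centre $x_0$ so small that

$$2\|\varphi\|^2_{L^2(B)}\le\|\varphi\|^2+\varepsilon^2\|\nabla\varphi\|^2\qquad\text{for all }\varphi\in H^1(\Omega).\tag{5.3}$$

Take $\omega_0\in C_c^\infty(B)$ nonzero, nonnegative and radially nonincreasing, with
$$\omega_0\le\varepsilon^2/2,\qquad\omega_0<T/2,\qquad\Delta\omega_0\le\tfrac12 .$$
Let $\hat y$ solve (1.1) with $u=0$ and initial value $\hat y_0=1-\varepsilon^{-2}\omega_0$.

Both $\omega_0$ and $(\max\omega_0-t/2)^+$ are supersolutions of the inequality satisfied by $\hat\omega=\varepsilon^2(1-\hat y)$. Hence $\hat\omega$ is nonincreasing in time, is supported in $B$, and first vanishes identically at a time $T_1\in(0,T)$. Extended by zero, it solves the same problem in $\mathbb R^d$. Comparison with its reflections shows that it is radially nonincreasing.

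Put $\bar y(t)=\hat y(T-t)$ and $t_0=T-T_1$. By (2.2), $\bar y=S(\bar u)$ with $\bar u=2\varepsilon\partial_t\bar y$. The point $(t_0,x_0)$ is a nucleation point of $\bar y$.

**Step 2: Optimality.** Choose the targets
$$\bar y_d=\bar y,\qquad\bar y_T=\hat y_0+\frac{2\nu_u}{\nu_T}\Big(-\varepsilon\Delta\hat y_0-\frac1\varepsilon\hat y_0+\frac2\varepsilon\chi_{\Omega\setminus B}\Big).$$
For any feasible pair, (2.2), (2.3) and $E(y_0)=0$ give
$$\|u\|^2\ge\|\varepsilon\partial_ty+D(y)\|^2=\|\varepsilon\partial_ty-D(y)\|^2+4\varepsilon E(y(T)).$$
Let $\mathcal G(\varphi)=\frac{\nu_T}2\|\varphi-\bar y_T\|^2+2\nu_uE(\varphi)$. Then
$$J(y,u)\ge\frac{\nu_d}2\|y-\bar y\|^2+\mathcal G(y(T)),$$
with equality at $(\bar y,\bar u)$.

If $|\hat y_0+\varphi|\le1$, then $-\varphi\ge\varphi^2/2$ outside $B$. Expanding the quadratic functional $\mathcal G$ and using (5.3), we obtain
$$\mathcal G(\hat y_0+\varphi)-\mathcal G(\hat y_0)\ge\frac{\nu_u}\varepsilon\Big(-4\int_{\Omega\setminus B}\varphi\,dx+\varepsilon^2\|\nabla\varphi\|^2-\|\varphi\|^2\Big)\ge0 .$$
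So $(\bar y,\bar u)$ is a global minimizer, and every global minimizer has the state $\bar y$. By (2.2) and Lemma 1, the control is unique as well.

**Step 3: The nucleus is round.** By symmetry, $\Pi=0$ or $\Pi=I$. Suppose that $\Pi=0$. Put $\omega(t,x)=\hat\omega(T_1-t,x_0+x)$ and $q=-\partial_{x_1}\omega$. Then $q\ge0$ for $x_1\ge0$, and
$$(\partial_t+\Delta)q=-\varepsilon^{-2}q\le0\qquad\text{in }\{\omega>0,\ x_1>0\}.$$
The sets $\{\omega(t,\cdot)>0\}$ are balls that grow with $t$, and $q(t,\cdot)\not\equiv0$ in each of them. Fix a small $t_1>0$. The strong maximum principle and Hopf's lemma give $q(t_1,x)\ge cx_1$ for $x_1\ge0$, on each compact subset of $\{\omega(t_1,\cdot)>0\}$.

Now consider
$$\underline q=x_1\big(1+8(d+2)t^{1/4}-t^{-3/4}|x|^2\big).$$
It satisfies $(\partial_t+\Delta)\underline q=\frac34t^{-7/4}|x|^2x_1\ge0$ for $x_1>0$. On the set $\{x_1>0,\ \underline q>0,\ t\le t_1\}$ we have $|x|\le Ct^{3/8}$. By part 4 of Theorem 3, $\omega>0$ on the closure of this set for $t>0$.

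Comparison gives $q\ge c\underline q\ge cx_1$ for $|x|\le\sqrt t$ and $x_1>0$. Hence $\omega(t,0)-\omega(t,\sqrt t\,e_1)\ge ct/2$, which contradicts (1.2) with $\Pi=0$.

**Step 4: Perturbation of the targets.** Let targets converge to $(\bar y_d,\bar y_T)$, and let $(y^n,u^n)$ be corresponding global minimizers. It suffices to find a round nucleation point of $y^n$ for all large $n$.

Using $\bar u$ as a competitor as in Lemma 2, and using uniqueness, we obtain $u^n\to\bar u$ in $L^2(\Omega_T)$. The bounds of Theorem 1 are uniform in $n$, so $y^n\to\bar y$ locally uniformly.

Suppose that $\bar y\equiv1$ near some point of $\Omega_T$. Then $\bar u=0$ there. By (3.5), $\varepsilon|u^n|\le\frac14$ in a fixed neighbourhood of the point for large $n$. In this neighbourhood $\omega^n=\varepsilon^2(1-y^n)$ satisfies
$$-\partial_t\omega^n+\Delta\omega^n=y^n+\varepsilon u^n\ge\tfrac12\qquad\text{on }\{\omega^n>0\},$$
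and $\omega^n\to0$ uniformly. By (4.4) with time reversed, $y^n\equiv1$ in a smaller fixed neighbourhood for large $n$.

This applies at all points of $\Omega_T$ with $t<t_0$. By part 3 of Theorem 3 and radial monotonicity, it also applies at $(t_0,x)$ for every $x\ne x_0$. Let
$$t_n=\sup\{t:\ y^n\equiv1\text{ on }[t_0/2,t]\times\overline B\}.$$
Since $\bar y(t,x_0)<1$ for $t>t_0$, we get $t_n\to t_0$. By compactness there are $x_n\in\overline B$ with $(t_n,x_n)\in\overline{\{y^n<1\}}$, and necessarily $x_n\to x_0$.

Thus the $(t_n,x_n)$ are nucleation points with a common radius $r$. Step 1 of the proof of Theorem 3 yields functions $w_n\in\mathcal C_M$ with common $\lambda$ and $M$. They converge to the function $w$ associated with $\bar y$. The openness statement in Theorem 2 completes the proof. □

**Remark 2.** (a) Every rank of $\Pi$ occurs. On a cube, Steps 1–3 give rank $k\ge1$ if $\omega_0$ depends on $k$ variables and $B$ is a thin tube.

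(b) Rank $0$ occurs on any $\Omega$ when $\varepsilon\nu_T\ge2\nu_u$. Take $\omega_0$ constant and $B=\Omega$. Then $\mathcal G$ is convex, which replaces (5.3). The unique optimal control jumps from $0$ to $-2/\varepsilon$ on all of $\Omega$ at once.

### 5.2 Failure of the additional regularity assumption

The targets in Theorem 4 were constructed for the purpose. We finish with the basic switching problem, in which the final target is arbitrary and the interface may also be born on $\partial\Omega$.

**Theorem 5.** *Assume (H) and $y_0\equiv y_d\equiv1$. There is $T_*$, independent of $T$, such that for $T>T_*$ every global minimizer satisfies $y\equiv1$ and $u=0$ on $[0,T-T_*]\times\Omega$.*

*If $u\neq0$, there is $t_0\in[T-T_*,T)$ with $u=0$ before $t_0$ and*
$$\|u(t_0+t)\|\ge ct^{d/4}\qquad\text{for a.e. small }t>0 .$$
*In that case $u\notin H^1(0,T;L^2(\Omega))$ if $d\le2$.*

**Proof.** **Step 1: The control waits.** Put $\omega=\varepsilon^2(1-y)$, and fix $\tau\in(0,\frac14)$ with $4C_0\tau\le1/(8\varepsilon)$. The bound $J(y,u)\le J(1,0)$ does not depend on $T$. So, given $\delta>0$, for large $T_*$ the interval $[T-T_*,T]$ contains some $[t_1,t_1+4\tau]$ on which the $L^2$ norms of $u$ and $\omega$ are at most $\delta$.

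If $\delta$ is small, (3.2) gives $\varepsilon|u|\le\frac14$ on $(t_1,t_1+2\tau)\times\Omega$. There, by (2.2),
$$\partial_t\omega-\Delta\omega\le\big(\varepsilon^{-2}\omega-\tfrac34\big)\chi_{\{\omega>0\}} .$$
For small $\delta$, the smoothing estimate for $P_\tau$ gives
$$\omega(t_1+\tau)\le\beta:=\min\{\varepsilon^2/4,\ \tau/2\}.$$
Comparison with $(\beta-(t-t_1-\tau)/2)^+$ yields $y(t_1+2\tau)\equiv1$.

Replacing $u$ by $0$ before this time makes the state equal to $1$ there and leaves it unchanged afterwards. By optimality, $u=0$ and $y\equiv1$ on $[0,t_1+2\tau]\times\Omega$.

**Step 2: The control starts abruptly.** Let $t_0$ be the largest time such that $y\equiv1$ on $[0,t_0]\times\Omega$. If $u\ne0$, then $t_0<T$ by Lemma 1.

For small $t>0$, the essential supremum of $\varepsilon|u|$ on $(t_0,t_0+t/2)\times\Omega$ exceeds $1$. Otherwise $y\equiv1$, $\mu=1+\varepsilon u$ would solve (1.1) on that interval. So (3.2) gives
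$$\varepsilon^{-1}\le C_0\big((t/2)^{-d/4}\|u(t_0+t)\|+t\big),$$
which is the claimed bound. The last assertion follows as in Step 4 of the proof of Theorem 3. □

**Remark 3.** By [6, Theorem 3], minimizers of the penalized problems of [6] converge along subsequences to global minimizers of $(\mathcal P)$. A bound in $H^1(0,T;L^2(\Omega))$ would pass to the limit. Hence (A2) fails for every such sequence in each of the following situations:

- $d\le2$ and the targets lie in the open set of Theorem 4;
- $d\le2$, the hypotheses of Theorem 5 hold with $T>T_*$, and $u=0$ is not optimal;
- $d$ is arbitrary and the data are those of Remark 2(b).

The Lipschitz regularity of the state in Theorem 1 does not need (A2).
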